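\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\cut}{\textbf{cut}}
\newcommand{\vol}{\textbf{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Est}{\mathrm{Est}}

\begin{document}
\title{Changing the Seeds in Flow-Based Local Clustering\\ without Computing Another Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flow-based local clustering lets a user insist on particular seed nodes or penalize their exclusion, but each new choice costs a new sequence of minimum cuts. We ask whether this work can be done once, before the choice is known, and show that it can. Our first contribution is a labeling theorem for arbitrary weighted undirected graphs. For fixed $k$ and $\delta$, each node receives a label of polylogarithmic size, and the labels of any $k$ nodes determine the minimum cut between any two groups of them within a factor $1+\delta$. This remains true after $k$ edges among those nodes are inserted, deleted, or reweighted. Queries take polylogarithmic time, and the construction is deterministic and polynomial. For such group cuts, comparable space and query time were previously available only with a constant-factor loss, through Gomory--Hu trees. Our second contribution is an index, built in strongly-local time, that approximates the optimal seed-penalized conductance after any $k$ seeds are added, removed, made strict, or given new penalties. Exact answers need quadratic space already for two seeds.
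\end{abstract}

\section{Introduction}
A local clustering method takes a set of seed nodes and looks for a well-separated cluster around it. The \alg{FlowSeed} method of Veldt, Klymko, and Gleich~\cite{VKG} lets the user treat seeds individually. Some can be declared strict, so that the output must contain them, and each of the others carries its own penalty for being left out.

This freedom invites experimentation. A user may wish to know whether a good cluster survives if two doubtful seeds are made strict, or whether one mislabeled seed is responsible for a poor score. Each such question changes only a few nodes, yet answering it means solving the cut problems again. A warm start gives no worst-case protection, since one strict seed can move most of the graph across the cut. Nor can the effects of single seeds be tabulated and added up. Two distant seeds may together pull in a region that neither pulls in alone, and the same can happen for three seeds although it happens for no pair.

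We therefore ask: \emph{can each node be given a short summary, computed in advance, such that the effect of changing any few seeds can be read from their summaries alone?}

\paragraph{Our Contributions}
We answer this question through a general theorem on minimum cuts. Consider $n$ terminals in a weighted undirected graph of any size, and let $U$ be the ratio of the total weight to the smallest weight. We give each terminal a label of
\[(\log n)^{\poly(k/\delta)}\log U\]
words. From the labels of $k$ terminals, and within the same time bound, one obtains a $(1+\delta)$-approximation to the minimum cut separating any two groups of them. The query may also change up to $k$ edge weights arbitrarily (Theorem~\ref{thm:main}). The exponent depends on neither the weights nor the number of edges in the cut. Chitnis, Kamma, and Krauthgamer~\cite{CKK} list fast queries, labeling schemes, and approximation as open directions for such cuts, and the theorem provides all three together.

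The proof assigns to each terminal $O(\log n)$ \emph{hubs}, for fixed $k$ and $\delta$. Once we fix the sides of the hubs that two groups of terminals share, the two groups affect the minimum cut almost independently. A query can then be assembled from small tables, one per terminal.

We apply this theorem to seed-penalized conductance in two ways. Theorem~\ref{thm:index} estimates the optimal score after any $k$ nodes are edited, up to a $(1+\delta)$ perturbation of the score and of the parameters. Theorem~\ref{thm:price} estimates the price of forcing $k$ nodes into an existing cluster, with an error that depends only on the part of the cluster that changes. All of these procedures report values. Listing the nodes of the cluster that the user finally selects takes one ordinary minimum cut.

\section{Background and Related Work}
Throughout, $k\ge1$ is an integer, $\delta\in(0,1]$, logarithms are binary, and $\oplus$ denotes symmetric difference. Input numbers are rational. A \emph{word} holds a node name or a sum of capacities.

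\subsection{Seed-Penalized Conductance}
Let $G=(V,E)$ be a connected undirected graph with edge weights at least $1$. Write $d_v$ for the weighted degree, $\vol(S)=\sum_{v\in S}d_v$, and $\cut(S)$ for the weight leaving $S$. An instance of \alg{FlowSeed} has a seed set $R$, a locality parameter $\varepsilon>0$, and penalties $p_r\in[0,\infty]$, where $p_r=\infty$ marks a strict seed. We write the objective of~\cite{VKG} as
\begin{equation}\label{eq:pi}
\pi_R(S)=\frac{\cut(S)}{\vol(R)-\Delta(S)},\qquad
\Delta(S)=\varepsilon\,\vol(S\setminus R)+\sum_{r\in R\setminus S}(1+p_r)d_r .
\end{equation}
The denominator is the \emph{overlap score}, and $\pi_R(S)=\infty$ unless it is positive. We also allow nodes outside $R$ to be \emph{forbidden}, in which case $\Delta(S)=\infty$ for sets containing them.

For $\alpha>0$, the cut graph $G_{st}$ joins a source $s$ to each $r\in R$ with weight $\alpha(1+p_r)d_r$. It joins every other node $v$ to a sink $t$ with weight $\alpha\varepsilon d_v$, or $\infty$ if $v$ is forbidden. The cut $\{s\}\cup S$ has weight
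\begin{equation}\label{eq:f}
f^\alpha(S)=\cut(S)+\alpha\Delta(S),
\end{equation}
so $f^\alpha(S)<\alpha\vol(R)$ exactly when $\pi_R(S)<\alpha$.

\subsection{Pinned Cuts and Balanced Networks}
We will need residual graphs, so we work with a directed network $N$ with node set $V_N$ and finite capacities $c\ge0$. Let $H(S)$ be the capacity leaving $S$. The underlying undirected graph has weights $w(u,v)=(c(u,v)+c(v,u))/2$. We write $w(X,Y)$ for the weight between disjoint sets and $w(X)=w(X,V_N\setminus X)$. Following~\cite{EMPS}, up to normalization, $N$ is \emph{$\beta$-balanced} if $w(S)\le\beta H(S)$ for all $S$. Undirected graphs are $1$-balanced.

For any $S$ and disjoint $X,Y$,
\begin{equation}\label{eq:flip}
\bigl|H(S\oplus X)+H(S\oplus Y)-H(S)-H(S\oplus(X\cup Y))\bigr|\le 2w(X,Y).
\end{equation}
Indeed, $H(S)=w(S)+\sum_{v\in S}b_v$, where $b_v$ is half the out-capacity of $v$ minus half its in-capacity. The terms $b_v$ cancel in~\eqref{eq:flip}, and so does every edge that misses $X$ or misses $Y$.

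A \emph{pinning} $\sigma$ assigns $0$ or $1$ to some nodes. A set \emph{agrees} with $\sigma$ if it contains all nodes assigned $1$ and none assigned $0$. The pinned minimum cut is
\[F(\sigma)=\min\{H(S): S\text{ agrees with }\sigma\}.\]
Restricting $\sigma$ to fewer nodes cannot increase $F$, and the empty pinning has value $0$.

\subsection{Data Structures for Minimum Cuts}
For two pinned nodes in an undirected graph, the Gomory--Hu tree~\cite{GH} stores all values of $F$, and it can be distributed into short labels~\cite{KKKP}. With $a$ nodes on one side and $b$ on the other, there can be $\Theta(n^{a+b-1})$ distinct values, and the tree gives an approximation within a factor $ab$~\cite{CKK}. Hierarchical decompositions~\cite{Racke} handle groups of any size but lose a polylogarithmic factor. Cut sparsifiers~\cite{BK} lose only $1+\delta$, but they retain every node of the graph and need a maximum flow for each query.

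More is known when the cut consists of few edges, where small vertex sparsifiers preserve it exactly~\cite{Chal,KW}. There are also exact sensitivity oracles for one edge update in unweighted graphs~\cite{BP,BPP}, and for several updates with a fixed source and sink~\cite{CKS}. In computer vision, dynamic graph cuts~\cite{KT} reuse a flow after terminal edges change. To our knowledge, no earlier structure for general weighted graphs combines near-linear space, polylogarithmic query time, and accuracy $1+\delta$, even for three pinned nodes.

\paragraph{Related Techniques}
Lemma~\ref{lem:flow} is a weighted counterpart of the anti-isolation lemma for cuts with few edges~\cite{PW}, which comes from Marx's important separators~\cite{Marx}. Those arguments branch on single edges, whereas ours uses one convex-cost flow. Choosing hubs through an ordering follows Cohen's least-element lists~\cite{Cohen} and is related to the bunches of Thorup and Zwick~\cite{TZ}. Lemma~\ref{lem:table} is a version of the known VC-dimension bounds for small cuts~\cite{FM,KSS}.

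\section{Hub Sets for Pinned Cuts}
In this section and the next, $N$ is a $\beta$-balanced network with $n\ge2$ designated terminals. Two nodes of a set $D$ are \emph{$\eta$-linked in $D$} if $w(X,D\setminus X)\ge\eta$ for every $X\subseteq D$ containing exactly one of them.

\subsection{Finding Isolated Terminals with One Flow}
Suppose a set $D$ links $u$ to a terminal $z$ and avoids all other terminals, and its boundary is not much larger than the strength of the link. We first show that few terminals $z$ admit such a set, and that we can find them without knowing the sets.

\begin{lemma}\label{lem:flow}
Let $x\ge1$ be an integer, $u$ a node, and $W\subseteq V_N\setminus\{u\}$ nonempty. One minimum-cost flow computation yields a set $\Gamma(u,W)\subseteq W$ of size at most $9^x$ with the following property. If $u\in D$, $D\cap W=\{z\}$, and for some $\eta>0$ the nodes $u,z$ are $\eta$-linked in $D$ and $w(D)\le x\eta$, then $z\in\Gamma(u,W)$.
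\end{lemma}
\begin{proof}
Let $J=3x$ and $M=2|V_N|$. Set $y_j=2^{-j}$ for $0\le j<J$, and $y_J=0$. Consider flows from $u$ to $W$ in the undirected graph $w$. These are skew-symmetric functions $g$ with $|g(e)|\le w(e)$, conserved outside $W\cup\{u\}$. Among those of maximum value, choose one minimizing
\[\Psi(g)=\sum_e\sum_{j=0}^{J}M^{-j}\max\{0,\ |g(e)|-y_jw(e)\}.\]
The cost of each edge is convex and piecewise linear, so this is a minimum-cost flow problem with parallel edges.

Since $\Psi$ increases strictly in each $|g(e)|$, no cycle and no path between two nodes of $W$ carries flow. Hence $g$ decomposes into paths that start at $u$ and meet $W$ only at their ends. Let $\mu(z)\ge0$ be the flow ending at $z$, and let $\mu(W)$ be the total. Define
\[\Gamma(u,W)=\{z\in W:\ \mu(z)>0,\ \mu(z)\ge 9^{-x}\mu(W)\}.\]
This set has at most $9^x$ elements.

\paragraph{Regions of Low Congestion.}
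For $j<J$, let $X_j$ be the set of nodes that can reach $W$ by a path whose steps $(a,a')$ all satisfy $g(a,a')<y_jw(a,a')$. Then $W\subseteq X_j$, and $u\notin X_j$ because $g$ is a maximum flow. We claim that
\begin{align}
g(a,a')&\ge y_jw(a,a')&&\text{if }a\notin X_j,\ a'\in X_j,\label{eq:in}\\
g(a,a')&\le y_jw(a,a')&&\text{if }a\in X_j.\label{eq:out}
\end{align}
The first inequality follows from the definition of $X_j$. Suppose the second fails for $(a,a')$. Take a flow-carrying path from $a$ to $W$ that starts with this step, and a simple path that witnesses $a\in X_j$. Move a small amount $\zeta>0$ of flow from the first path to the second. This preserves feasibility and value.

The cost of the edge $aa'$ falls by at least $\zeta M^{-j}$. An edge whose absolute flow rises lies on the second path, rises by $\zeta$, and stays below $y_jw(e)$. Its cost therefore rises by at most $\zeta\sum_{i>j}M^{-i}\le2\zeta M^{-j-1}$. There are fewer than $M/2$ such edges, so $\Psi$ decreases, a contradiction.

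\paragraph{Summing over the Regions.}
Let $D,z,\eta$ be as in the statement, and let $\partial D$ be the set of edges leaving $D$. The set $D\cap X_j$ contains $z$ but not $u$, so its net inflow is $\mu(z)$. By~\eqref{eq:in} and linkedness, it receives at least $y_j\eta$ from $D\setminus X_j$. By~\eqref{eq:out}, any edge $e$ on which it sends flow out of $D$ has $|g(e)|\le y_jw(e)$. Thus
\[y_j\eta\ \le\ \mu(z)+\sum_{e\in\partial D:\ |g(e)|\le y_jw(e)}|g(e)|.\]
Multiply by $2^j$ and sum over $j<J$. The terms contributed by one edge $e$ form a geometric sequence with ratio $2$ whose largest term is at most $w(e)$. Therefore
\[3x\eta\le 8^x\mu(z)+2w(D).\]
Since $w(D)\le x\eta$, we get $8^x\mu(z)\ge x\eta\ge w(D)$, and in particular $\mu(z)>0$. All flow that does not end at $z$ must leave $D$, so $\mu(W)\le\mu(z)+w(D)\le9^x\mu(z)$.
\end{proof}

\subsection{Choosing the Hubs}
To handle sets that contain many terminals, we delete terminals one at a time. Every such set passes through a stage at which exactly one of its terminals remains, and Lemma~\ref{lem:flow} applies at that stage. Algorithm~\ref{alg:hubs} chooses the order so that no terminal collects many hubs.

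\begin{algorithm}[t]
\caption{Choosing hub sets}\label{alg:hubs}
\begin{algorithmic}
\STATE \textbf{Input:} a set $W$ of terminals, an integer $x\ge1$
\STATE $W'\leftarrow W$, and $B(u)\leftarrow\{u\}$ for all $u\in W$
\WHILE{$W'\neq\emptyset$}
\STATE For $z\in W'$, let $I(z)=\{u\in W\setminus W': z\in\Gamma(u,W')\}$
\STATE Choose $z\in W'$ minimizing $\sum_{u\in I(z)}2^{|B(u)|}$
\STATE Add $z$ to $B(u)$ for all $u\in I(z)$, and delete $z$ from $W'$
\ENDWHILE
\STATE \textbf{Return:} the sets $B(u)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:hubs}
The sets returned by Algorithm~\ref{alg:hubs} satisfy $|B(u)|\le10^x\log(3n)$. Suppose $\eta>0$, the set $D$ meets $W$, $w(D)\le x\eta$, and every two nodes of $D\cap W$ are $\eta$-linked in $D$. Then some $z\in D\cap W$ belongs to $B(u)$ for all $u\in D\cap W$.
\end{lemma}
\begin{proof}
Let $\Phi=\sum_{u\in W}2^{|B(u)|}$, which starts at $2|W|\le2n$. Each $u$ lies in at most $9^x$ of the sets $I(z)$. By averaging, the step with $|W'|=i$ raises $\Phi$ by at most $9^x\Phi/i$. At the end,
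\[\Phi\le2n\prod_{i=1}^n(1+9^x/i)\le2n(en)^{9^x}\le(3n)^{10^x},\]
which gives the size bound.

For the second claim, let $z$ be the last node of $D\cap W$ to be deleted. Just before its deletion we have $D\cap W'=\{z\}$. Lemma~\ref{lem:flow} puts every other $u\in D\cap W$ in $I(z)$, so $z$ is added to $B(u)$. Finally, $z\in B(z)$ from the start.
\end{proof}

\subsection{The Exchange Guarantee}\label{sec:exchange}
Fix a scale $\tau>0$, and set
\[\theta=\frac{\delta\tau}{4k},\qquad L=\Bigl\lceil\frac{4k\beta}{\delta}\Bigr\rceil,\qquad x=12L^2,\]
so that $\beta\tau\le L\theta$. Being $\theta$-linked in $V_N$ is an equivalence relation on the terminals, and we call its equivalence classes simply \emph{classes}. We run Algorithm~\ref{alg:hubs} on each class $W$ with this value of $x$. For $P\subseteq W$, write $B(P)=\bigcup_{u\in P}B(u)$.

\begin{lemma}\label{lem:split}
Let $P,Q$ be subsets of a class $W$. Let $D$ be disjoint from $B(P)\cap B(Q)$, with $w(D)\le2L\theta$. Then $D$ is a disjoint union $D_P\cup D_Q$ with $D_P\cap Q=D_Q\cap P=\emptyset$ and $w(D_P,D_Q)\le\theta$.
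\end{lemma}
\begin{proof}
Let $\eta=\theta/(4L)$, and start with the single piece $D$. While some piece contains two nodes of $W$ that are not $\eta$-linked in it, split it along a cut of weight less than $\eta$ that separates them. Suppose this ends with $q$ pieces. The total weight between pieces is at most $(q-1)\eta$.

If $q\ge2$, each piece contains one node of $W$ and omits another, so its boundary has weight at least $\theta$. Summing over the pieces gives
\[q\theta\le w(D)+2q\eta\le2L\theta+q\theta/2.\]
Hence $q\le4L$ in all cases, and the weight between pieces is at most $\theta$. Each piece therefore has boundary at most $3L\theta=x\eta$, and Lemma~\ref{lem:hubs} applies to it if it meets $W$. A piece meeting both $P$ and $Q$ would contain a node of $B(P)\cap B(Q)$, which is impossible. Let $D_P$ be the union of the pieces that meet $P$, and $D_Q$ the union of the others.
\end{proof}

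\begin{theorem}\label{thm:exchange}
Let $P,Q,Z$ be subsets of a class, with $Z\supseteq B(P)\cap B(Q)$. Fix a pinning of $P\cup Q\cup Z$, and write $F[Y]$ for the value of its restriction to $Y$. If $F[P\cup Z]\le\tau$ and $F[Q\cup Z]\le\tau$, then
\[\bigl|F[P\cup Z]+F[Q\cup Z]-F[Z]-F[P\cup Q\cup Z]\bigr|\le2\theta.\]
\end{theorem}
\begin{proof}
Suppose $S$ and $S'$ coincide on $Z$ and $H(S)+H(S')\le2\tau$. Then $D=S\oplus S'$ avoids $Z$, and
\[w(D)\le w(S)+w(S')\le2\beta\tau\le2L\theta.\]
Split $D$ as in Lemma~\ref{lem:split}. The set $S\oplus D_Q$ coincides with $S$ on $P\cup Z$ and with $S'$ on $Q\cup Z$. The set $S\oplus D_P$ coincides with $S'$ on $P\cup Z$ and with $S$ on $Q\cup Z$. By~\eqref{eq:flip},
\begin{equation}\label{eq:swap}
H(S\oplus D_Q)+H(S\oplus D_P)\le H(S)+H(S')+2\theta.
\end{equation}

First take $S$ and $S'$ optimal for the pinnings of $P\cup Z$ and $Q\cup Z$. The two new sets agree with the pinnings of $P\cup Q\cup Z$ and $Z$, so
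\[F[P\cup Q\cup Z]+F[Z]\le F[P\cup Z]+F[Q\cup Z]+2\theta.\]
The other direction is immediate if $F[P\cup Q\cup Z]+F[Z]>2\tau$. Otherwise, take $S$ and $S'$ optimal for $P\cup Q\cup Z$ and $Z$. The new sets now agree with the pinnings of $P\cup Z$ and $Q\cup Z$, and~\eqref{eq:swap} gives that direction as well.
\end{proof}

The error does not depend on the sizes of $P$, $Q$, and $Z$. This matters because we will apply the theorem to sets that themselves contain many hubs.

\section{The Flow-Free Query Procedure}
We keep the parameters of Section~\ref{sec:exchange}. Define $B^0(u)=\{u\}$ and $B^{i+1}(u)=B(B^i(u))$. These sets are nested. The label of a terminal $u$ contains the name of its class, the sets $B^0(u),\dots,B^k(u)$, and a \emph{table}. The table has a row $(\sigma,F(\sigma))$ for each pinning $\sigma$ of $B^k(u)$ with $F(\sigma)\le\tau$.

A pinning of a subset of $B^k(u)$ has value at most $\tau$ exactly when some row extends it. Its value is then the smallest value of such a row. The next lemma shows that there are few rows.

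\begin{lemma}\label{lem:table}
A set of $m$ nodes in one class has at most $(m+1)^{16L^2}$ pinnings of value at most $\tau$.
\end{lemma}
\begin{proof}
Suppose the family $\{S:H(S)\le\tau\}$ shatters $d\ge2$ of these nodes. Choose $\ell=\lceil\log d\rceil\le2\sqrt d$ members of the family that give the $d$ nodes distinct membership patterns. Partition $V_N$ into cells according to pattern. The $d$ nodes lie in distinct cells, each with boundary at least $\theta$. Every edge between cells is cut by a chosen set, and each chosen set has $w(S)\le L\theta$. Hence $d\theta\le2\ell L\theta$, which gives $d\le16L^2$. By the Sauer--Shelah lemma~\cite{Sauer}, a family of VC-dimension at most $d$ has at most $\sum_{i\le d}\binom mi\le(m+1)^d$ traces on $m$ points.
\end{proof}

\paragraph{Eliminating One Terminal at a Time.}
Let $u_1,\dots,u_h$ be query terminals in the same class, with $h\le k$. Set $K_1=\{u_1,\dots,u_h\}$, and for $i=1,\dots,h$ define
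\[P_i=K_i\cap B^{i-1}(u_i),\quad Q_i=K_i\setminus P_i,\quad
Z_i=B^i(u_i)\cap\bigcup_{j>i}B^i(u_j),\quad K_{i+1}=Q_i\cup Z_i .\]
Induction gives $K_i\subseteq\bigcup_{j\ge i}B^{i-1}(u_j)$, and hence $Q_i\subseteq\bigcup_{j>i}B^{i-1}(u_j)$. It follows that
\begin{equation}\label{eq:sets}
B(P_i)\cap B(Q_i)\subseteq Z_i,\qquad P_i\cup Z_i\subseteq B^k(u_i),\qquad K_{h+1}=\emptyset.
\end{equation}
Algorithm~\ref{alg:query} trades $P_i$ for the shared hubs $Z_i$ and recurses. By~\eqref{eq:sets}, all values of $F$ that it needs at level $i$ can be read from the table of $u_i$.

\begin{algorithm}[t]
\caption{$\Est_i(\sigma)$, for a pinning $\sigma$ of $K_i$}\label{alg:query}
\begin{algorithmic}
\STATE \textbf{if} $i=h+1$ \textbf{then return} $0$
\STATE $\mathit{best}\leftarrow\infty$
\FORALL{extensions $\sigma'$ of $\sigma$ to $K_i\cup Z_i$ with $F(\sigma'|_{P_i\cup Z_i})\le\tau$}
\STATE $\mathit{best}\leftarrow\min\bigl\{\mathit{best},\ F(\sigma'|_{P_i\cup Z_i})-F(\sigma'|_{Z_i})+\Est_{i+1}(\sigma'|_{K_{i+1}})\bigr\}$
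\ENDFOR
\STATE \textbf{Return:} $\mathit{best}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:additive}
For every pinning $\sigma$ of at most $k$ terminals, their labels determine $\min\{F(\sigma),\tau\}$ up to an additive error $\delta\tau$. The label size and query time are $(\log 3n)^{\poly(k\beta/\delta)}$. The labels can be built deterministically in this time multiplied by a fixed polynomial in the input size.
\end{theorem}
\begin{proof}
We analyze one class, combine the classes, and then count the cost.

\paragraph{Terminals in One Class.}
Let $e_i=2(h+1-i)\theta$. We prove by downward induction on $i$ that, for every pinning $\sigma$ of $K_i$,
\[\Est_i(\sigma)\ge\min\{F(\sigma),\tau\}-e_i,
\qquad\text{and}\qquad
\Est_i(\sigma)\le F(\sigma)+e_i\ \text{ if }F(\sigma)\le\tau.\]
Both claims hold for $i=h+1$.

For the upper bound, let $\sigma'$ be the extension given by an optimal set for $\sigma$. Then $F(\sigma')=F(\sigma)\le\tau$, so every restriction of $\sigma'$ has value at most $\tau$. By induction and Theorem~\ref{thm:exchange}, the candidate value for $\sigma'$ is at most $F(\sigma')+2\theta+e_{i+1}$.

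For the lower bound, take any $\sigma'$ considered in the loop. If $F(\sigma'|_{K_{i+1}})>\tau$, its candidate value is at least $\tau-e_{i+1}$, because $F(\sigma'|_{P_i\cup Z_i})\ge F(\sigma'|_{Z_i})$. Otherwise Theorem~\ref{thm:exchange} applies, and the candidate value is at least $F(\sigma')-2\theta-e_{i+1}\ge F(\sigma)-e_i$.

Thus $\Est_1$, which is nonnegative, differs from $F$ by at most $2h\theta$ once both are truncated at $\tau$.

\paragraph{Combining the Classes.}
Let $\sigma_1,\dots,\sigma_q$ be the restrictions of the query $\sigma$ to the $q\le k$ classes that it meets. Any two classes are separated by a set $X$ with $w(X)<\theta$, and such a set splits no class. Start from the single part $V_N$, and repeatedly use such a set to split a part that contains two of the $q$ classes. This gives parts $V_1,\dots,V_q$, one containing each class, with total weight at most $k\theta$ between them.

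If $S$ is optimal for $\sigma$, then
\[\sum_jF(\sigma_j)\le\sum_jH(S\cap V_j)\le F(\sigma)+2k\theta.\]
Conversely, if $S_j$ is optimal for $\sigma_j$, then $\bigcup_j(S_j\cap V_j)$ agrees with $\sigma$, so
\[F(\sigma)\le\sum_j\bigl(H(S_j)+H(V_j)\bigr)\le\sum_jF(\sigma_j)+2k\theta.\]
We run Algorithm~\ref{alg:query} in each class, add the results, and truncate at $\tau$. Truncating the nonnegative summands first does not change the outcome, so the total error is at most $4k\theta=\delta\tau$.

\paragraph{Size and Time.}
Lemma~\ref{lem:hubs} gives $|B^k(u)|\le(10^x\log3n)^k$. By Lemma~\ref{lem:table}, each table then has $(\log3n)^{O(kL^4)}$ rows. Algorithm~\ref{alg:query} has depth at most $k$, and each call has at most one branch per row.

The classes and hubs take $O(n^2)$ flow computations. To build a table, pin the nodes of $B^k(u)$ one at a time, evaluate each partial pinning by a minimum cut, and discard it if its value exceeds $\tau$. Lemma~\ref{lem:table} bounds the number of survivors at every step.
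\end{proof}

For every $a$ there is a constant $C_a$ with $(\log3n)^a\le C_an$. So the exponent of the input size in the construction time is independent of $k$, $\beta$, and $\delta$. We now combine scales to obtain our main result.

\begin{theorem}\label{thm:main}
Let $N$ be a $\beta$-balanced network with $n$ terminals, and let $U$ be its total capacity divided by its smallest positive capacity. There are labels of $(\log3n)^{\poly(k\beta/\delta)}\log(2U)$ words, computable deterministically in polynomial time for fixed $k,\beta,\delta$, with the following properties.
\begin{enumerate}
\item[(a)] For any pinning $\sigma$ of at most $k$ terminals, their labels give a value in $[F(\sigma),(1+\delta)F(\sigma)]$.
\item[(b)] If $N$ is undirected, possibly with parallel edges, the query may also replace the weights of at most $k$ edges by arbitrary values in $[0,\infty]$. The same guarantee then holds in the modified network. Here the pinned nodes and the endpoints of these edges form a set of at most $k$ terminals, and the query supplies their labels and the old weights (zero for an inserted edge).
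\end{enumerate}
The query time satisfies the same bound as the label size.
\end{theorem}
\begin{proof}
Rescale so that the smallest positive capacity is $1$. Then $F=F(\sigma)$ lies in $\{0\}\cup[1,U]$.

For (a), use Theorem~\ref{thm:additive} with accuracy $\delta/16$ and $\tau=2^j$, for $0\le j\le\lceil\log4U\rceil$. This gives estimates $a_j$ with
\[\bigl|a_j-\min\{F,2^j\}\bigr|\le2^j\delta/16.\]
Let $j$ be the least index with $a_j\le2^{j-1}$. It exists because the last index qualifies. Then $F<2^j$. If $j=0$, we return $0$, which is correct. Otherwise $F\ge a_{j-1}-2^{j-1}/16>2^j/8$, and we return $a_j+2^j\delta/16$. This lies between $F$ and $F+2^j\delta/8\le(1+\delta)F$.

For (b), enumerate the at most $2^k$ ways to extend the pinning to all terminals in the query. Each extension $\sigma$ determines which edited edges are cut, so their new contribution is known exactly. It remains to approximate the value $F^\circ(\sigma)$ in the network with the edited edges deleted. By the argument for (a), it suffices to estimate $\min\{F^\circ(\sigma),\tau\}$ within $\delta\tau/16$ for each $\tau=2^j$.

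Let $F_\tau$ be the pinned minimum cut in the original network with every edge weight capped at $\tau$. Let $\rho\le k\tau$ be the total capped old weight of the edited edges that $\sigma$ cuts. Capping does not change any cut value truncated at $\tau$, so
\[\min\{F^\circ(\sigma),\tau\}=\min\{F_\tau(\sigma)-\rho,\ \tau\}
=\min\bigl\{\min\{F_\tau(\sigma),(k+1)\tau\}-\rho,\ \tau\bigr\}.\]
Now apply Theorem~\ref{thm:additive} to the capped network, with scale $(k+1)\tau$ and accuracy $\delta/(16(k+1))$.
\end{proof}

\paragraph{More Than Two Sides.}
In undirected graphs, labels of the same form also exist for multiway cuts and multicuts on $k$ terminals, the other two problems studied in~\cite{CKK}. Replace sets by colorings with $k$ colors, and let $H$ be the weight of bichromatic edges. Three steps change.
\begin{itemize}
\item In Theorem~\ref{thm:exchange}, $D$ is the set where the two colorings differ. Every edge leaving $D$ is bichromatic in one of them. Swapping the colorings on $D_Q$ changes their total cost only on edges between $D_P$ and $D_Q$, so~\eqref{eq:swap} still holds.
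\item Lemma~\ref{lem:table} applies to each color, so its bound is raised to the power $k$.
\item When combining classes, restricting a coloring to $V_j$ means giving all other nodes one fixed color. Restriction and pasting each add at most $2k\theta$ in total.
\end{itemize}
Both problems are minima over colorings of the query terminals, so the size and query bounds carry over. The construction time does not, because the table entries are now NP-hard to compute~\cite{Dahl}.

\section{An Index for Seed-Penalized Conductance}

\subsection{Editing the Seed Set}
Fix $G$, $\varepsilon$, and a base seed set $R_0$ with its penalties. The base set may be empty. Let $T\subseteq V$ be a nonempty set of nodes that the user may edit, and put $\nu=\vol(R_0\cup T)$. An \emph{edit} makes a node of $T$ a seed with any penalty in $[0,\infty]$, an ordinary non-seed, or a forbidden node. As in~\cite{VKG}, we require the resulting seed set $R$ to be nonempty and to satisfy $\varepsilon\,\vol(V\setminus R)\ge\vol(R)$.

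Let $\pi^*$ be the minimum of~\eqref{eq:pi} after the edits. Let $\pi^*_\delta$ be the same minimum with $\Delta$ replaced by $(1+\delta)\Delta$. This is again a \alg{FlowSeed} optimum, with $\varepsilon$ and each $1+p_r$ multiplied by $1+\delta$.

\begin{theorem}\label{thm:index}
The nodes of $T$ can be labeled so that, for any edits to at most $k$ of them, the labels of the edited nodes give a number $\tilde\alpha$ with
\[\pi^*<\tilde\alpha\le(1+\delta)^2\pi^*_\delta .\]
The label size and query time are $(\log(|T|+3))^{\poly(k/\delta)}\log^2(2\nu+2\nu/\varepsilon)$. For fixed $k$ and $\delta$, the construction time is polynomial in $\nu$, $1/\varepsilon$, and the bit length of the numbers, independently of the size of $G$.
\end{theorem}
\begin{proof}
We build labels for each value $\alpha=(1+\delta)^j/\nu\le4$ with $j\ge0$.

\paragraph{Localizing the Cut Graph.}
Let $\hat R=R_0\cup T$ and $\psi(S)=\cut(S)+\alpha\varepsilon\,\vol(S\setminus\hat R)$. Let $C$ minimize $\psi$ over supersets of $\hat R$. By submodularity, every $S$ satisfies
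\[\psi(S\cap C)\le\psi(S)+\psi(C)-\psi(S\cup C)\le\psi(S).\]
After any edits, $f^\alpha(S)$ equals $\psi(S)$ plus a function of $S\cap\hat R$. So merging $V\setminus C$ into the sink preserves the minimum cut of every edited instance. Also $\psi(C)\le\cut(\hat R)\le\nu$, which gives $\vol(C)\le\nu+\nu^2/\varepsilon$.

We can find $C$ locally, by the volume argument of~\cite[Theorem 4]{VKG}. Contract $\hat R$ into the source and augment along shortest paths, stopping each search at the first node with an unsaturated sink edge. Outside $\hat R$, only nodes with saturated sink edges are expanded. Those edges stay saturated, so these nodes have total volume at most $\nu/(\alpha\varepsilon)\le\nu^2/\varepsilon$. Since all weights are at least $1$, the whole computation takes place on a subgraph with $O(\nu+\nu^2/\varepsilon)$ edges.

\paragraph{Building the Labels.}
In the merged cut graph of the base instance, cap all weights at $4\nu$. This cannot increase a minimum cut, and it does not affect whether that cut is below $\alpha\vol(R)\le4\nu$. The weight ratio $U$ is now polynomial in $2\nu+2\nu/\varepsilon$. An edit changes only the source and sink edges of one node, so we apply Theorem~\ref{thm:main}(b) with terminals $T\cup\{s,t\}$ and parameter $2k+2$. Each node also stores its degree, its base status and penalty, $\vol(R_0)$, and the labels of $s$ and $t$.

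\paragraph{Answering a Query.}
Return the least grid value $\tilde\alpha$ for which the estimated minimum cut is less than $\tilde\alpha\vol(R)$. Estimates are never too small, so~\eqref{eq:f} gives $\pi^*<\tilde\alpha$.

It remains to show that a small enough grid value qualifies. Let $S$ attain $\pi^*_\delta$. For every $\alpha>(1+\delta)\pi^*_\delta$, the estimate is at most
\[(1+\delta)f^\alpha(S)=(1+\delta)\cut(S)+\alpha(1+\delta)\Delta(S)<\alpha\vol(R).\]
Taking the set $R$ shows that $\pi^*_\delta\le1$. Neither $\emptyset$ nor $V$ has positive overlap, so $\pi^*_\delta\ge1/\nu$. The grid therefore has a point in $\bigl((1+\delta)\pi^*_\delta,(1+\delta)^2\pi^*_\delta\bigr]$.
\end{proof}

One minimum cut at $\tilde\alpha$ produces a cluster with $\pi_R(S)<\tilde\alpha$. The perturbation is harmless when the best cluster overlaps the seeds well. If an optimal set has overlap score at least $\gamma\vol(R)$ with $\gamma>\delta$, then $\pi^*_\delta\le\pi^*/(1-\delta/\gamma)$.

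\subsection{The Price of Including a Few More Nodes}
When the current cluster is large, a few strict seeds may change its cost by much less than a $\delta$ fraction. It is then more useful to estimate the change itself. Fix $\alpha$, let $S_0$ minimize $f^\alpha$, and put $V'=V\setminus S_0$. For $X\subseteq V'$ define
\[\mathrm{inc}(X)=f^\alpha(S_0\cup X)-f^\alpha(S_0),\]
and let $\mathrm{new}(X)$ be the weight of the edges between $X$ and $V'\setminus X$. By submodularity, $f^\alpha(S\cup S_0)\le f^\alpha(S)$ for every $S$. So forcing $A\subseteq V'$ into the cluster raises the minimum of $f^\alpha$ by
\[\mathrm{price}(A)=\min_{A\subseteq X\subseteq V'}\mathrm{inc}(X).\]
For a discarded seed $r$, the quantity $\mathrm{price}(\{r\})/(\alpha d_r)$ is the extra penalty at which $r$ first belongs to a minimizer.

\begin{theorem}\label{thm:price}
Suppose the weights of $G_{st}$ are scaled to be integers with sum $U$, with strict seeds given a sufficiently large finite weight. There are labels of $(\log3|V|)^{\poly(k/\delta)}\log(2U)$ words such that, for every $A\subseteq V'$ with $1\le|A|\le k$, the labels of $A$ give a number $\tilde p$ with
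\[\mathrm{price}(A)\le\tilde p\le(1+\delta)\min_{A\subseteq X\subseteq V'}\bigl(\mathrm{inc}(X)+\delta\,\mathrm{new}(X)\bigr).\]
The query time obeys the same bound, and the construction is polynomial for fixed $k$ and $\delta$.
\end{theorem}
\begin{proof}
Let $w_G$ denote the weights of $G_{st}$, and let $g$ be an integral maximum flow. Build a network $N$ on $V'\cup\{t\}$ as follows. For each ordered pair $(u,v)$ of adjacent nodes of $V'$, include an arc of capacity $(1+\delta)w_G(u,v)-g(u,v)$. For each sink edge $vt$, include both arcs with capacity $w_G(v,t)-g(v,t)$.

An arc of the first kind has capacity at least $\delta w_G(u,v)$, and its average with the opposite arc is at most $2w_G(u,v)$. Hence $N$ is $(2/\delta)$-balanced, and its weight ratio is $O(U/\delta)$.

The quantity $\mathrm{inc}(X)$ is the residual capacity leaving $\{s\}\cup S_0\cup X$. Edges leaving $\{s\}\cup S_0$ are saturated, so only arcs from $X$ contribute. Thus $H(X)=\mathrm{inc}(X)+\delta\,\mathrm{new}(X)$ for $X\subseteq V'$. Apply Theorem~\ref{thm:main}(a), pinning $A$ to $1$ and $t$ to $0$, and copy the label of $t$ into every other label.
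\end{proof}

\subsection{Limits of Short Labels}
Approximation is necessary in Theorem~\ref{thm:index}. Let $G$ be a complete graph on $n\ge3$ nodes with weights in $\{1,2\}$, and take $R_0=\emptyset$, $T=V$, and $\varepsilon=4$. If $u$ and $v$ are made strict seeds, only $\{u,v\}$ has positive overlap, so $\pi^*=1-2w_{uv}/(d_u+d_v)$. Exact answers, together with $O(n\log n)$ bits for the degrees, therefore reveal every edge weight. An exact index needs $\Omega(n^2)$ bits.

Balance is necessary in Theorem~\ref{thm:main}(a). In a bipartite network with all arcs directed from left to right, pinning a left node to $1$ and a right node to $0$ has positive value exactly when they are adjacent. Any finite approximation factor again requires $\Omega(n^2)$ bits.

\section{Conclusions and Future Work}
A few seeds can reshape a cluster completely, but their joint effect on its cost is determined, to any fixed accuracy, by a polylogarithmic amount of information at each seed. The same holds for any constant number of pinned nodes or edited edges in any weighted undirected graph.

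These results are theoretical. The exponents are large, and we have not implemented the method. We do not know whether the dependence on $k$ and $\delta$ can be moved out of the exponent of $\log n$, or whether the labels can be built in almost-linear time. It also remains open whether $\pi^*_\delta$ can be replaced by $\pi^*$ in Theorem~\ref{thm:index} when the best cluster has small overlap with the seeds.

\end{document}
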